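\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\range}{range}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{An Optimal Structure Theorem and Optimal Rounding\\ for Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structure theorem bounds the distance between the bottom $k$ eigenvectors of a graph matrix and the indicator vectors of $k$ clusters. We determine the best possible such bound in terms of the $k+1$ smallest eigenvalues and the compression of the matrix to the indicator vectors. We do so both for the total error and for the error in the worst direction. The result strengthens the general and recursive structure theorems of Tyler and Zanetti, and needs no gaps among the first $k$ eigenvalues. We then show that the worst-direction error $\eps$ alone governs recovery. Once $\eps$ is below an absolute constant, a deterministic polynomial-time algorithm finds every cluster up to a $20\eps$ fraction of its volume, whatever the number and sizes of the clusters. This rate is optimal up to the constant, and improves on the $O(\sqrt{\eps})$ rate of Sinop. In particular, every cluster of a well-clustered graph can be recovered with relative error $O(\rho(k)/\lambda_{k+1})$.
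\end{abstract}

\section{Introduction}

Spectral Clustering \cite{njw} partitions a graph in two stages. It embeds the vertices using the bottom $k$ eigenvectors $f_1,\dots,f_k$ of a matrix $M$ associated with the graph, and it then rounds the embedding to a partition, usually by $k$-means.

Its analysis has two matching stages. A \emph{structure theorem} \cite{psz} shows that each $f_i$ is near a vector $\hat g_i$ in the span of the normalised indicator vectors $g_1,\dots,g_k$ of the clusters. A rounding argument then converts this into a bound on the misclassified volume. Tyler and Zanetti \cite[Theorem~1]{tz} proved that
\begin{equation}\label{eq:tz}
\sum_{i=1}^k\|f_i-\hat g_i\|^2\le\frac{\sum_{i=1}^k\gamma_i-k\lambda_1}{\lambda_{k+1}-\lambda_1},
\end{equation}
where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $M$ and $\gamma_i=g_i^*Mg_i$. They also gave a recursive version \cite[Theorem~4]{tz} for spectra that split into separated groups. Two losses remain. The recursion divides by the gaps between groups and passes the error of each group on to the next. Moreover, the left-hand side of \eqref{eq:tz} adds up $k$ errors, so it can be large even when every single cluster is well defined.

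We remove both losses. Our first result finds the exact worst case, given the spectral data, of the total error in \eqref{eq:tz} and of the error $\eps$ in the worst direction. Both answers are closed formulas that involve no recursion. For a hierarchy of clusters, they bound $\eps$ by one term per level, however many clusters each level has.

Our second result is a rounding algorithm that needs only $\eps$ to be small. It recovers each cluster with relative error $O(\eps)$, with no dependence on $k$ and no balance assumption. For the normalised Laplacian, the error is $O(\rho(k)/\lambda_{k+1})$ as soon as this ratio is below an absolute constant, where $\rho(k)$ is the $k$-way expansion constant. We also show that $k$-means, even when solved exactly, has no such guarantee in terms of $\eps$.

\subsection{Related work}

The structure theorem is due to Peng, Sun and Zanetti \cite{psz}. Write $\Upsilon=\lambda_{k+1}/\rho(k)$. Their analysis of $k$-means assumes $\Upsilon=\Omega(k^3)$, which Mizutani \cite{mizutani} weakened to $\Upsilon=\Omega(k)$. Macgregor and Sun \cite{ms} need only $\Upsilon=\Omega(1)$, but they assume almost equal volumes and bound the misclassified volume only in total. Macgregor \cite[Section~4.3]{macgregor} asks whether the balance assumption can be dropped. We show that it can, provided the rounding step is changed.

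The closest work on rounding is by Sinop \cite{sinop}. His polynomial-time algorithm has relative error $O(\sqrt\eps)$ on every cluster, for arbitrary cluster sizes, whereas the earlier bound was $O(k\eps)$ \cite{as}. Our algorithm follows the plan of his, and Section~\ref{sec:compare} explains the differences. For graphs made of $k$ expanders of comparable size with outer conductance $\phi$, Gluch et al.\ \cite{gklms} obtain error $O(\phi\log k)$ per cluster in time exponential in $k$. Kapralov, Kochetkova and Wrzos-Kaminska \cite[footnote~1]{kkw} recently listed the best known misclassification rates for such graphs as $O(\phi)$ in time exponential in $k$ and $O(\sqrt\phi)$ in polynomial time, against a lower bound of $\Omega(\phi)$. We obtain $O(\phi)$ on every cluster in polynomial time.

Our structure theorem is stated in terms of Ritz values. Bounding eigenvector errors by Ritz value errors is an old idea in numerical analysis. It goes back to Weinberger \cite{weinberger}, whose optimal bounds for single eigenvectors also take the form of products, and it was developed for invariant subspaces by Ovtchinnikov \cite{ovt} among others. In particular, the inequality
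\begin{equation}\label{eq:curv}
\sum_{i=1}^k\|f_i-\hat g_i\|^2\le\frac{\sum_{i=1}^k(\gamma_i-\lambda_i)}{\lambda_{k+1}-\lambda_k}
\end{equation}
is well known \cite{li,vulei}. Knyazev and Argentati \cite{ka} prove additive and multiplicative bounds in the opposite direction, from angles to Ritz values. We are not aware of a statement of our two formulas in this literature, although their proofs use only classical tools and they may have been noticed there. The proof of our rounding theorem does not rely on them.

\subsection{Organisation}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:structure} presents the structure theorem and its optimality. Section~\ref{sec:rounding} presents the rounding algorithm and its consequences for graphs. Complete proofs are in the Appendix.

\section{Background}\label{sec:background}

Let $\mathcal G=(V,E,w)$ be an undirected weighted graph with $N$ vertices and positive degrees $d(u)$. We write $D$ for the diagonal matrix of degrees, $A$ for the adjacency matrix, and $\cL=I-D^{-1/2}AD^{-1/2}$ for the normalised Laplacian. A nonempty set $S\subseteq V$ has volume $\vol(S)=\sum_{u\in S}d(u)$ and conductance $\Phi(S)=w(S,V\setminus S)/\vol(S)$.

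A \emph{$k$-way subpartition} $\cS=\{S_1,\dots,S_k\}$ is a family of $k$ disjoint nonempty sets. It is a \emph{$k$-way partition} if it covers $V$. We denote by $\rho(k)$ the minimum of $\max_i\Phi(S_i)$ over $k$-way partitions, and by $\rho^-(k)\le\rho(k)$ the minimum over subpartitions \cite{lot}.

Throughout, $M\in\mathbb C^{N\times N}$ is Hermitian, with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $f_1,\dots,f_N$, and $1\le k<N$. Given orthonormal vectors $g_1,\dots,g_k$, put
\[
F=(f_1\cdots f_k),\qquad G=(g_1\cdots g_k),\qquad P=FF^*,\qquad \Pi=GG^*,\qquad \hat g_i=\Pi f_i .
\]
Let $c_1\le\dots\le c_k\le1$ be the singular values of $F^*G$. The \emph{total error} and the \emph{worst-direction error} are
\begin{align}
U&=\sum_{i=1}^k\|f_i-\hat g_i\|^2=\sum_{j=1}^k(1-c_j^2)=\tfrac12\|P-\Pi\|_F^2,\label{eq:U}\\
\eps&=\max_{f\in\range P,\ \|f\|=1}\|f-\Pi f\|^2=1-c_1^2=\|P-\Pi\|^2.\label{eq:eps}
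\end{align}
These standard identities hold for any two orthogonal projections of the same rank. They give $\eps\le U\le k\eps$.

The \emph{Ritz values} $\theta_1\le\dots\le\theta_k$ are the eigenvalues of the $k\times k$ matrix $G^*MG$, whose diagonal entries are the Rayleigh quotients $\gamma_i$. Thus $\sum_i\theta_i=\sum_i\gamma_i$, and $\theta_i\ge\lambda_i$ by Cauchy interlacing. We refer to \cite{hj} for interlacing and for the inequalities of Weyl and Ky Fan.

For a subpartition $\cS$ we write $\chi_i=\one_{S_i}$, take $g_i=D^{1/2}\chi_i/\sqrt{\vol(S_i)}$, and denote the resulting quantities by $\Pi_\cS$, $U(\cS)$ and $\eps(\cS)$. When $M=\cL$, we have
\begin{equation}\label{eq:theta}
\theta_k\le2\max_i\Phi(S_i).
\end{equation}
Indeed, $x=\sum_ia_i\chi_i$ satisfies $\sum_{\{u,v\}\in E}w_{uv}|x(u)-x(v)|^2\le2\sum_i|a_i|^2w(S_i,V\setminus S_i)$. If $\cS$ is a partition, then also $\theta_1=\lambda_1=0$.

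\section{An optimal Structure Theorem}\label{sec:structure}

Our first result compares each Ritz value with the eigenvalue of the same index. It divides the difference by the distance from that eigenvalue to $\lambda_{k+1}$.

\begin{thm}[Optimal Structure Theorem]\label{thm:structure}
Let $M$ be Hermitian with $\lambda_{k+1}>\lambda_k$, and let $g_1,\dots,g_k$ be orthonormal with Ritz values $\theta_1\le\dots\le\theta_k$. Then
\begin{align}
\sum_{i=1}^k\|f_i-\hat g_i\|^2&\le\beta_1:=\sum_{i=1}^k\frac{\min\{\theta_i,\lambda_{k+1}\}-\lambda_i}{\lambda_{k+1}-\lambda_i},\label{eq:sum}\\
\eps&\le\beta_\infty:=1-\prod_{i=1}^k\frac{\lambda_{k+1}-\min\{\theta_i,\lambda_{i+1}\}}{\lambda_{k+1}-\lambda_i}.\label{eq:prod}
\end{align}
Inequality \eqref{eq:sum} also holds when $\lambda_{k+1}=\lambda_k$, if each term $0/0$ is read as $1$.
\end{thm}

\begin{proof}[Sketch Proof]
Let $X=F^*G$ and $\Delta=\diag(\lambda_{k+1}-\lambda_i)_{i\le k}$. The $i$-th largest eigenvalue of $\Delta^{1/2}XX^*\Delta^{1/2}$ is at least $\lambda_{k+1}-\theta_i$. Taking the trace against $\Delta^{-1}$ gives \eqref{eq:sum}. For \eqref{eq:prod}, raise all eigenvalues of $XX^*$ except the smallest to $1$. The matrix becomes a rank-one perturbation of $\Delta$ with determinant $(1-\eps)\det\Delta$, and its eigenvalues interlace those of $\Delta$.
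\end{proof}

Neither bound can be improved for any value of the data, even if the whole matrix $G^*MG$ is known.

\begin{thm}\label{thm:sharp}
Fix $0\le\lambda_1\le\dots\le\lambda_k<\lambda_{k+1}$ and a Hermitian $k\times k$ matrix $\Gamma$ whose eigenvalues $\theta_1\le\dots\le\theta_k$ satisfy $\theta_i\ge\lambda_i$. Consider all pairs $(M,G)$, in any dimension, such that $M$ has these $k+1$ smallest eigenvalues, $G^*G=I$ and $G^*MG=\Gamma$. Over these pairs, the maximum of $U$ is $\beta_1$ and the supremum of $\eps$ is $\beta_\infty$.
\end{thm}

The truncation at $\lambda_{i+1}$ makes the product in \eqref{eq:prod} telescope. A whole group of eigenvalues therefore costs only one term.

\begin{corollary}\label{cor:levels}
Suppose $\lambda_{k+1}>\lambda_k$. For any integers $0=q_0<q_1<\dots<q_m=k$,
\[
\eps\le\beta_\infty\le\sum_{j=1}^m\frac{\theta_{q_j}-\lambda_{q_{j-1}+1}}{\lambda_{k+1}-\lambda_{q_{j-1}+1}}.
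\]
In particular, for $M=\cL$, every subpartition satisfies $\beta_\infty\le2\max_i\Phi(S_i)/\lambda_{k+1}$, and every partition with $k\ge2$ satisfies $\beta_\infty\le(\theta_k-\lambda_2)/(\lambda_{k+1}-\lambda_2)$.
\end{corollary}

\subsection{Comparison with earlier structure theorems}

The $i$-th term of $\beta_1$ is at most $(\theta_i-\lambda_1)/(\lambda_{k+1}-\lambda_1)$, and also at most $(\theta_i-\lambda_i)/(\lambda_{k+1}-\lambda_k)$. Hence \eqref{eq:sum} implies both \eqref{eq:tz} and \eqref{eq:curv}.

The recursive theorem of Tyler and Zanetti turns a bound $E_q$ on the total error of the first $q$ vectors into the bound
\begin{equation}\label{eq:rec}
E_q+\frac{\sum_{i=q+1}^k(\gamma_i-\lambda_{q+1})+\lambda_{k+1}E_q}{\lambda_{k+1}-\lambda_{q+1}}
\end{equation}
for the first $k$. The recursion starts from \eqref{eq:tz}, or from $E_1=0$ when $\gamma_1=\lambda_1$. Its outcome is then a valid bound that depends only on $\lambda_1,\dots,\lambda_{k+1}$ and $G^*MG$. By Theorem~\ref{thm:sharp}, it is at least $\beta_1$ for every grouping of the eigenvalues and every choice of the basis $g_1,\dots,g_k$.

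The improvement can be arbitrarily large. Take $k=2$, $0<s\le1/2$, and
\[
(\lambda_1,\lambda_2,\lambda_3)=(0,1-s,1),\qquad(\theta_1,\theta_2)=(s,1-s).
\]
In every basis $\gamma_1+\gamma_2=1$. So \eqref{eq:tz} and \eqref{eq:curv} both give $1$, and \eqref{eq:rec} with $E_1=\gamma_1/(1-s)$ gives at least $1$. In contrast, $\beta_1=\beta_\infty=s$.

For a single eigenvector with $\gamma_1\le\lambda_2$, our bounds coincide with \eqref{eq:tz}. This is the case used for digraphs in \cite{tz}, so we do not revisit that application.

\section{Recovering every cluster}\label{sec:rounding}

We now show that $\eps$, which can be $k$ times smaller than $U$, is the quantity that controls recovery. The next theorem does not use the edges of the graph, and $d$ may be any positive weight function. As usual, we treat the eigenvectors as given exactly.

\begin{thm}[Optimal Rounding]\label{thm:round}
Algorithm~\ref{alg} is deterministic and runs in polynomial time. Given positive weights $d$ and an orthogonal projection $P$ of rank $k$, it returns a $k$-way partition $A_1,\dots,A_k$. Let $\cS$ be any $k$-way partition with $\eps(\cS)\le10^{-7}$. The following hold up to a permutation of the indices.
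\begin{enumerate}
\item If the algorithm is run without a parameter, then
\[
\vol(A_i\triangle S_i)\le20\,\eps(\cS)\vol(S_i)\qquad\text{for every }i.
\]
\item If it is given a parameter $\bar\eps\in[\eps(\cS),10^{-7}]$, then
\[
\max_i\frac{\vol(A_i\triangle S_i)}{\vol(S_i)}\le20\,\bar\eps
\qquad\text{and}\qquad
\sum_{i=1}^k\frac{\vol(A_i\triangle S_i)}{\vol(S_i)}\le20\,U(\cS).
\]
\end{enumerate}
The same holds with subpartitions in place of partitions, if the constraint $\sum_iz_i=1$ in \eqref{eq:lp} is replaced by $\sum_iz_i\le1$.
\end{thm}

To describe the algorithm, we identify a function $x\colon V\to\mathbb C$ with the vector $D^{1/2}x$. We thus work with
\[
\langle x,y\rangle=\sum_ud(u)\overline{x(u)}y(u),\qquad\|x\|^2=\langle x,x\rangle,\qquad\|x\|_1=\sum_ud(u)|x(u)|,
\]
and keep the names $P$ and $\Pi$ for the corresponding orthogonal projections. In these coordinates, $\Pi$ replaces a function by its weighted average on each $S_i$, and by zero outside $\bigcup_iS_i$.

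A \emph{fractional set} is a function $V\to[0,1]$. A \emph{packing} is a family of fractional sets whose sum is at most $1$ at every vertex. The algorithm has four subroutines.

\begin{description}
\item[$\textsc{Pack}(b_1,\dots,b_r)$.] Given fractional sets $b_j$, return a packing $h_1,\dots,h_r$ with $h_j\le b_j$ that maximises $\min_j\|h_j\|_1/\|b_j\|_1$. This is a linear program.

\item[$\textsc{Seed}(Q)$.] Given an orthogonal projection $Q$, let $x_u=Q\one_u/d(u)$. Among all vertices $v$ and fractional sets $t$ with $\|t\|_1\|x_v\|^2=0.99^2$, minimise $\sum_ud(u)t(u)\|x_u-x_v\|^2$, and return $t$. This is one linear program for each $v$.

\item[$\textsc{Threshold}(h)$.] Return the set $\{u:\operatorname{Re}(Ph)(u)\ge1/2\}$.

\item[$\textsc{Assign}(C_1,\dots,C_k;\tau)$.] Minimise $\sum_i\|z_i-\one_{C_i}\|_1/\vol(C_i)$ over fractional sets $z_1,\dots,z_k$ subject to
\begin{equation}\label{eq:lp}
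\sum_iz_i=1,\qquad\|z_i-\one_{C_i}\|_1\le\tau\vol(C_i),\qquad z_i(u)=\one_{C_i}(u)\ \text{ if }d(u)>\tau\vol(C_i).
\end{equation}
Round the solution of this linear program by Lemma~\ref{lem:assign}.
\end{description}

\begin{algorithm}[h]
\caption{Spectral rounding}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} weights $d$, an orthogonal projection $P$ of rank $k$, and optionally $\bar\eps$
\For{$r=0,\dots,k-1$}
\State $(h_1,\dots,h_r)\gets\textsc{Pack}(\one_{B_1},\dots,\one_{B_r})$
\State $Q\gets$ the orthogonal projection onto $W=\{z\in\range P: z\perp h_1,\dots,h_r\}$
\State $t\gets\textsc{Seed}(Q)$
\State $(h'_1,\dots,h'_{r+1})\gets\textsc{Pack}(\one_{B_1},\dots,\one_{B_r},t)$
\State $B_{r+1}\gets\textsc{Threshold}(h'_{r+1})$
\EndFor
\State $(h_1,\dots,h_k)\gets\textsc{Pack}(\one_{B_1},\dots,\one_{B_k})$, and $C_i\gets\textsc{Threshold}(h_i)$ for all $i$
\State $\tau\gets5\bar\eps$ if $\bar\eps$ is given, and otherwise the least $\tau\ge0$ for which \eqref{eq:lp} is feasible
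\State \textbf{Output:} $\textsc{Assign}(C_1,\dots,C_k;\tau)$
\end{algorithmic}
\end{algorithm}

If a step is infeasible or produces an empty set, the algorithm returns an arbitrary $k$-way partition. This does not happen under the hypotheses of Theorem~\ref{thm:round}.

\begin{proof}[Sketch Proof]
Suppose that $r$ clusters are known with relative error $20\eps$. Packing them lets us project them out with error $O(\sqrt\eps)$ in operator norm, independently of $r$. By averaging, one of the remaining clusters is concentrated in the new embedding, so \textsc{Seed} finds a new cluster with small constant error. After a second packing, the new fractional set $h$ has average at least $3/4$ on that cluster and at most $1/4$ on every other one. Thresholding $\Pi h$ would then give the cluster exactly. Thresholding $Ph$ errs on volume at most $16\|(P-\Pi)h\|^2\le16\eps\|h\|^2$. Earlier errors do not appear in this bound, so they do not accumulate.
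\end{proof}

Combining Theorem~\ref{thm:round} with the structure theorem gives our guarantee for graphs.

\begin{corollary}\label{cor:graph}
Let $M$ be a Hermitian representation of a graph with $\lambda_{k+1}>\lambda_k$, and let $\cS$ be a $k$-way partition with $\beta_\infty\le10^{-7}$. Without a parameter, Algorithm~\ref{alg} recovers every $S_i$ with relative error at most $20\beta_\infty$. With any parameter in $[\beta_\infty,10^{-7}]$, its relative errors sum to at most $20\beta_1$.

In particular, if $M=\cL$, $\lambda_{k+1}>2\cdot10^7\rho(k)$ and $\cS$ achieves $\rho(k)$, then the algorithm without a parameter gives
\[
\vol(A_i\triangle S_i)\le\frac{40\,\rho(k)}{\lambda_{k+1}}\vol(S_i)\qquad\text{for every }i.
\]
\end{corollary}

The first part does not require the conductances to be small. By Corollary~\ref{cor:levels}, it applies to hierarchies of clusters like those that motivated \cite{tz}, with any number of clusters per level.

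We also obtain two approximation algorithms. The first is for the subspace rounding problem of \cite{sinop}, for which the previous guarantees were $O(\sqrt{\mathrm{OPT}})$ and $O(k\cdot\mathrm{OPT})$.

\begin{corollary}\label{cor:subspace}
Let $\mathrm{OPT}=\min_\cS\|P-\Pi_\cS\|^2$, where $\cS$ ranges over $k$-way partitions (or over subpartitions). Without a parameter, Algorithm~\ref{alg} returns $\cA$ with $\|P-\Pi_\cA\|^2=O(\mathrm{OPT})$. The constant is at most $54$ if $\mathrm{OPT}\le10^{-7}$.
\end{corollary}

\begin{corollary}\label{cor:expansion}
If $\lambda_{k+1}(\cL)>2\cdot10^7\rho^-(k)$, then one can find in polynomial time $k$ disjoint nonempty sets, each of conductance at most $3\rho^-(k)$.
\end{corollary}

Sun, Zhang and Zhou \cite{szz} recently showed how to refine an approximate solution for $\rho^-(k)$ when $\rho^-(k+1)/\rho^-(k)$ is large compared with its approximation ratio. Corollary~\ref{cor:expansion} supplies a starting solution of constant ratio under a gap condition that does not depend on $N$ or $k$.

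\subsection{Comparison with previous work}\label{sec:compare}

Table~\ref{tab} lists polynomial-time guarantees in terms of $\Upsilon=\lambda_{k+1}/\rho(k)$. Sinop states his result with cardinalities in place of volumes, which is the case $d\equiv1$ of Theorem~\ref{thm:round}.

\begin{table}[h]
\centering
\caption{Polynomial-time recovery of an optimal $k$-way partition.}\label{tab}
\begin{tabular}{llll}
\toprule
& Assumption on $\Upsilon$ & Cluster sizes & Relative error\\
\midrule
Mizutani \cite{mizutani} & $\Omega(k)$ & arbitrary & $O(k/\Upsilon)$ per cluster\\
Macgregor and Sun \cite{ms} & $\Omega(1)$ & almost equal & $O(1/\Upsilon)$ on average\\
Sinop \cite{sinop} & $\Omega(1)$ & arbitrary & $O(1/\sqrt\Upsilon)$ per cluster\\
Corollary~\ref{cor:graph} & $\Omega(1)$ & arbitrary & $O(1/\Upsilon)$ per cluster\\
\bottomrule
\end{tabular}
\end{table}

The plan of our main loop is Sinop's: project out the known clusters, find a coarse new one, remove overlaps, and improve its accuracy. Our \textsc{Seed} and \textsc{Pack} are fractional counterparts of his \textsc{FindCluster} and \textsc{Unravel}. The gain comes from the last of these steps. Sinop rounds the top singular vector of a submatrix of the embedding, and bounds the resulting error by $O(\sqrt\eps)$. We threshold $Ph$ and compare it pointwise with $\Pi h$, which gives $O(\eps)$. Fractional sets let us handle arbitrary weights, and the steps after the loop add the bound in terms of $U$.

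The next result shows that the linear rate cannot be improved, and that $k$-means does not achieve it. Here $k$-means is applied in the standard way, to the rows of $D^{-1/2}F$ with weights $d$.

\begin{prop}\label{prop:lower}
Let $0<\eta\le1/10$.
\begin{enumerate}
\item There are weights, a projection, and two partitions $\cS,\cS'$ with $\eps(\cS),\eps(\cS')\le2\eta$, such that every partition has relative error at least $\eta/2$ on some cluster of $\cS$ or of $\cS'$.
\item For every $k\ge2$ there are weights, a projection of rank $k$, and a partition $\cS$ with $\eps(\cS)\le\eta$, such that each part of any $(1+\alpha)$-approximate $k$-means solution contains at most a fraction $\frac{1+2(1+\alpha)/\eta}{k-1}$ of the volume of $S_k$.
\end{enumerate}
\end{prop}

\section{Conclusion}

We have found the strongest structure theorem that the bottom $k+1$ eigenvalues and the matrix $G^*MG$ can support. We have also shown that its worst-direction error is, up to a constant, the accuracy to which every cluster can be recovered in polynomial time.

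We made no attempt to optimise the threshold $10^{-7}$, so the rounding guarantee is of theoretical rather than practical interest as it stands. The example in Proposition~\ref{prop:lower}(2) is the bottom eigenspace of the positive semidefinite matrix $I-P$, which need not be a graph Laplacian. We therefore leave open Macgregor's question for $k$-means itself on Laplacians of unbalanced graphs.

\appendix
\section{Omitted proofs and results}

\subsection{Section~\ref{sec:structure}}

\subsubsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
Let $\delta_i=\lambda_{k+1}-\lambda_i$, so that $\delta_1\ge\dots\ge\delta_k>\delta_{k+1}=0$. Put $\Delta=\diag(\delta_1,\dots,\delta_k)$ and $X=F^*G$. From $\lambda_{k+1}I-M\preceq F\Delta F^*$ we get
\[
\lambda_{k+1}I-G^*MG\preceq X^*\Delta X .
\]
The positive semidefinite matrix $Y=\Delta^{1/2}XX^*\Delta^{1/2}$ has the same eigenvalues $\mu_1\ge\dots\ge\mu_k$ as $X^*\Delta X$. Hence
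\begin{equation}\label{eq:mu}
\mu_i\ge\max\{\lambda_{k+1}-\theta_i,0\}=\lambda_{k+1}-\min\{\theta_i,\lambda_{k+1}\}.
\end{equation}
By Ky Fan's inequality, $\sum_{i\ge j}Y_{ii}\ge\sum_{i\ge j}\mu_i$ for every $j$. The numbers $1/\delta_i$ are positive and nondecreasing, so summation by parts gives
\[
k-U=\tr(XX^*)=\sum_{i=1}^k\frac{Y_{ii}}{\delta_i}\ge\sum_{i=1}^k\frac{\mu_i}{\delta_i}.
\]
Together with \eqref{eq:mu}, this proves \eqref{eq:sum}.

For \eqref{eq:prod}, let $y$ be a unit eigenvector of $XX^*$ for its smallest eigenvalue $1-\eps$. Since the other eigenvalues are at most $1$, we have $XX^*\preceq I-\eps yy^*$. Therefore
\[
Y\preceq Y':=\Delta^{1/2}(I-\eps yy^*)\Delta^{1/2}.
\]
Let $\nu_1\ge\dots\ge\nu_k$ be the eigenvalues of $Y'$. Then $\nu_i\ge\mu_i$. As $\Delta-Y'$ has rank at most one, interlacing gives $\nu_i\ge\delta_{i+1}$ for $i<k$. Also $\nu_k\ge0=\delta_{k+1}$. So $\nu_i\ge\lambda_{k+1}-\min\{\theta_i,\lambda_{i+1}\}\ge0$ for all $i$, and
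\[
(1-\eps)\prod_{i=1}^k\delta_i=\det Y'\ge\prod_{i=1}^k\bigl(\lambda_{k+1}-\min\{\theta_i,\lambda_{i+1}\}\bigr).
\]

Finally, suppose that only $p<k$ eigenvalues are smaller than $\lambda_{k+1}$. If $p=0$, then \eqref{eq:sum} reads $U\le k$. Otherwise, repeat the first argument with $X=(f_1\cdots f_p)^*G$ and $\Delta=\diag(\delta_1,\dots,\delta_p)$. The eigenvalues of the $p\times p$ matrix $Y$ are the $p$ largest eigenvalues of $X^*\Delta X$, so \eqref{eq:mu} holds for $i\le p$. We obtain $k-U\ge\tr(XX^*)\ge\sum_{i\le p}\mu_i/\delta_i$, which gives \eqref{eq:sum} with the stated convention.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:levels}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds are Theorem~\ref{thm:structure}. Multiplying $G$ on the right by a unitary matrix changes neither $U$ nor $\eps$, so we may assume $\Gamma=\diag(\theta_1,\dots,\theta_k)$.

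For $U$, let $s_i\in[0,1]$ be the $i$-th term of $\beta_1$, and let $\xi_i=\max\{\theta_i,\lambda_{k+1}\}$. Take
\[
M=\diag(\lambda_1,\dots,\lambda_{k+1},\xi_1,\dots,\xi_k),\qquad g_i=\sqrt{1-s_i}\,e_i+\sqrt{s_i}\,e_{k+1+i}.
\]
The $g_i$ have disjoint supports and $g_i^*Mg_i=(1-s_i)\lambda_i+s_i\xi_i=\theta_i$. Thus $G^*MG=\Gamma$ and $U=\sum_is_i=\beta_1$.

For $\eps$, let $M_0=\diag(\lambda_1,\dots,\lambda_{k+1})$ and $\theta_i'=\min\{\theta_i,\lambda_{i+1}\}$, so that $\lambda_i\le\theta_i'\le\lambda_{i+1}$. The converse of Cauchy's interlacing theorem \cite{fp} says that any such interlacing sequence is the spectrum of a compression of $M_0$ to a hyperplane. So there is $G_0=(y_1\cdots y_k)$ with orthonormal columns and $G_0^*M_0G_0=\diag(\theta'_1,\dots,\theta'_k)$.

Here $\lambda_{k+1}I-M_0=F\Delta F^*$ exactly. Compressing to $G_0$ and taking determinants gives
\[
\prod_i(\lambda_{k+1}-\theta_i')=|\det F^*G_0|^2\prod_i\delta_i .
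\]
Two hyperplanes of $\mathbb C^{k+1}$ share a subspace of dimension $k-1$, so $c_2=\dots=c_k=1$ and $|\det F^*G_0|^2=c_1^2$. Hence the pair $(M_0,G_0)$ has $\eps=\beta_\infty$.

It remains to raise each $\theta'_i$ to $\theta_i$. Fix a small $s>0$. For each $i$ with $\theta_i>\theta_i'$, add a new coordinate $e_i'$ with eigenvalue $\theta_i'+(\theta_i-\theta_i')/s$, and put $g_i=\sqrt{1-s}\,y_i+\sqrt s\,e_i'$. For the other indices put $g_i=y_i$. Then $G^*MG=\Gamma$, and for small $s$ all new eigenvalues exceed $\lambda_{k+1}$. As $s\to0$ we have $F^*G\to F^*G_0$, so $\eps\to\beta_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:levels}]
Consider the factors of \eqref{eq:prod} with $q_{j-1}<i\le q_j$. For $i<q_j$, the numerator of factor $i$ is at least $\lambda_{k+1}-\lambda_{i+1}$, which is the denominator of factor $i+1$. The product of these factors is therefore at least $1-x_j$, where
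\[
x_j=\min\Bigl\{1,\ \frac{\theta_{q_j}-\lambda_{q_{j-1}+1}}{\lambda_{k+1}-\lambda_{q_{j-1}+1}}\Bigr\}\in[0,1].
\]
Hence $\beta_\infty\le1-\prod_j(1-x_j)\le\sum_jx_j$. The first special case uses a single group and \eqref{eq:theta}. The second uses the groups $\{1\}$ and $\{2,\dots,k\}$, with $\theta_1=\lambda_1$.
\end{proof}

\subsection{Section~\ref{sec:rounding}}

We use the weighted inner product of Section~\ref{sec:rounding}. Fix a subpartition $\cS$, and write $n_i=\vol(S_i)$, $\Pi=\Pi_\cS$, $\eps=\eps(\cS)$ and $U=U(\cS)$. Let $\avg_i(h)=\langle\chi_i,h\rangle/n_i$. For $J\subseteq\{1,\dots,k\}$, let $\Pi_J$ be the orthogonal projection onto the span of $\{\chi_j:j\in J\}$.

We call a fractional set $h$ \emph{$\eta$-close} to $S_i$ if $\|h-\chi_i\|_1\le\eta n_i$. This implies $\avg_i(h)\ge1-\eta$ and $\|h\|^2\le\|h\|_1\le(1+\eta)n_i$.

\subsubsection{Analysis of the subroutines}

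\begin{lem}\label{lem:pack}
Let $0\le\eta<1$. If $b_j$ is $\eta$-close to $S_j$ for all $j\le r$, then $\textsc{Pack}(b_1,\dots,b_r)$ returns a packing in which each $h_j$ is $3\eta$-close to $S_j$.
\end{lem}

\begin{proof}
The functions $b_j\chi_j$ form a feasible packing. Fix $j$, and put $x=\|\chi_j-b_j\chi_j\|_1/n_j$ and $y=\|b_j-b_j\chi_j\|_1/n_j$, so that $x+y\le\eta$. The fraction of $\|b_j\|_1$ lost by this packing is
\[
\frac{y}{1-x+y}\le\frac{\eta-x}{1-x}\le\eta .
\]
The optimal packing therefore has $\|h_j\|_1\ge(1-\eta)\|b_j\|_1$ for all $j$. Since $h_j\le b_j$, we get $\|b_j-h_j\|_1\le\eta\|b_j\|_1\le2\eta n_j$. The triangle inequality finishes the proof.
\end{proof}

The next lemma is the reason why no factor of $k$ appears. It is a fractional analogue of \cite[Theorem~2.8]{sinop}.

\begin{lem}\label{lem:gram}
Let $h_1,\dots,h_r$ be a packing in which each $h_j$ is $\eta$-close to $S_j$. For all $a\in\mathbb C^r$,
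\[
\Bigl\|\sum_ja_j(h_j-\chi_j)\Bigr\|^2\le2\eta\Bigl\|\sum_ja_j\chi_j\Bigr\|^2 .
\]
\end{lem}

\begin{proof}
At every vertex, $\sum_j|h_j-\chi_j|\le2$. By the Cauchy--Schwarz inequality, we have pointwise
\[
\Bigl|\sum_ja_j(h_j-\chi_j)\Bigr|^2\le2\sum_j|a_j|^2|h_j-\chi_j|.
\]
Summing with weights $d$ gives the bound $2\eta\sum_j|a_j|^2n_j$, as claimed.
\end{proof}

\begin{lem}\label{lem:threshold}
If $|\Pi h-\chi_i|\le\delta<1/2$ at every vertex, then $B=\textsc{Threshold}(h)$ satisfies
\[
\vol(B\triangle S_i)\le(1/2-\delta)^{-2}\,\|(P-\Pi)h\|^2 .
\]
\end{lem}

\begin{proof}
Every $u\in B\triangle S_i$ has $|(Ph)(u)-\chi_i(u)|\ge1/2$, and so $|(Ph-\Pi h)(u)|\ge1/2-\delta$. Square this and sum with weights $d$.
\end{proof}

\begin{lem}\label{lem:seed}
Let $J$ be nonempty, and let $Q$ be an orthogonal projection of rank $|J|$ with $\|Q-\Pi_J\|\le\sigma:=1/200$. Then there is $i\in J$ such that $t=\textsc{Seed}(Q)$ is $\frac1{12}$-close to $S_i$ and $\avg_l(t)\le\frac14$ for all $l\in J\setminus\{i\}$.
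\end{lem}

\begin{proof}
We first exhibit a feasible pair of small cost. The functions $\one_u/\sqrt{d(u)}$ form an orthonormal basis, and $\Pi_J\one_u/d(u)=\chi_j/n_j$ whenever $u\in S_j$ and $j\in J$. Since $Q-\Pi_J$ has rank at most $2|J|$,
\[
\sum_{j\in J}\sum_{u\in S_j}d(u)\|x_u-\chi_j/n_j\|^2\le\|Q-\Pi_J\|_F^2\le2|J|\sigma^2 .
\]
Choose $j\in J$ whose inner sum is at most $2\sigma^2$, and let $v\in S_j$ minimise $\|x_v-\chi_j/n_j\|$. Then $n_j\|x_v-\chi_j/n_j\|^2\le2\sigma^2$, so $\sqrt{n_j}\,\|x_v\|\ge1-\sqrt2\sigma>0.99$. Hence $v$ and a multiple $\kappa\chi_j$ with $0<\kappa\le1$ form a feasible pair. Its cost is at most $8\sigma^2$, because $\|x_u-x_v\|\le2\|x_u-\chi_j/n_j\|$ for $u\in S_j$.

Now let $(v,t)$ be the optimal pair. Let $T$ be multiplication by $\sqrt t$, and define $Rz=\langle x_v,z\rangle\sqrt t$. The operator $R$ has rank one and norm $\|x_v\|\sqrt{\|t\|_1}=0.99$. Since $(Qz)(u)=\langle x_u,z\rangle$, we have
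\[
\|(TQ-R)z\|^2=\sum_ud(u)t(u)|\langle x_u-x_v,z\rangle|^2\le8\sigma^2\|z\|^2 .
\]
As $\|T\|\le1$, it follows that
\begin{equation}\label{eq:rankone}
\|T\Pi_J-R\|\le(\sqrt8+1)\sigma\le0.02 .
\end{equation}

Put $p_l=\avg_l(t)$. The operator $T\Pi_J$ maps the orthonormal functions $\chi_l/\sqrt{n_l}$, $l\in J$, to functions with disjoint supports and norms $\sqrt{p_l}$. It vanishes on their orthogonal complement. So its singular values are the numbers $\sqrt{p_l}$, $l\in J$, together with zeros. By \eqref{eq:rankone} and Weyl's inequality for singular values, some $i\in J$ has $p_i\ge0.97^2$, and every other $l\in J$ has $p_l\le0.02^2<1/4$.

It remains to bound $q=\|t(1-\chi_i)\|_1/n_i$. Let $a=\langle x_v,\chi_i\rangle$. Applying \eqref{eq:rankone} to $\chi_i$ gives
\[
p_i|1-a|^2+q|a|^2\le0.02^2 .
\]
The first term forces $|a|\ge1/2$, and then $q\le0.0016$. Therefore $\|t-\chi_i\|_1/n_i=1-p_i+q\le0.0607<1/12$.
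\end{proof}

The last subroutine adapts the rounding of Shmoys and Tardos \cite{st}. We use the fact that the incidence matrix of a union of two laminar families is totally unimodular \cite[Chapter~41]{schrijver}.

\begin{lem}\label{lem:assign}
Given a feasible solution $z$ of \eqref{eq:lp}, one can find in polynomial time disjoint sets $A_1,\dots,A_k$ covering $V$ such that
\[
\vol(A_i\triangle C_i)\le3\tau\vol(C_i)\ \text{ for all }i,\qquad
\sum_i\frac{\vol(A_i\triangle C_i)}{\vol(C_i)}\le\sum_i\frac{\|z_i-\one_{C_i}\|_1}{\vol(C_i)} .
\]
With the constraint $\sum_iz_i\le1$, the same holds except that the sets need not cover $V$.
\end{lem}

\begin{proof}
For each $i$, split the vertices with $d(u)\le\tau\vol(C_i)$ into two lists, those inside $C_i$ and those outside. Sort each list by nonincreasing weight. Let $K$ be the polytope of fractional sets $y_1,\dots,y_k$ that satisfy the first and third constraints of \eqref{eq:lp}, and also
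\[
\Bigl\lfloor\sum_{u\in I}z_i(u)\Bigr\rfloor\le\sum_{u\in I}y_i(u)\le\Bigl\lceil\sum_{u\in I}z_i(u)\Bigr\rceil
\]
for every $i$ and every prefix $I$ of either list of $i$.

Clearly $z\in K$. The sets $\{u\}\times\{1,\dots,k\}$ form one laminar family, the sets $I\times\{i\}$ form another, and all other constraints are integer bounds on single variables. So $K$ has integral vertices. The objective of \textsc{Assign} is affine on $K$, so we can find a vertex $y$ whose value is at most that of $z$. Write $y_i=\one_{A_i}$. This proves the second inequality.

Let $u_1,\dots,u_m$ be a list of $i$, and read $d(u_{m+1})$ as $0$. Summation by parts gives
\[
\Bigl|\sum_{a=1}^md(u_a)(y_i-z_i)(u_a)\Bigr|
\le\sum_{a=1}^m\bigl(d(u_a)-d(u_{a+1})\bigr)\Bigl|\sum_{b\le a}(y_i-z_i)(u_b)\Bigr|
\le d(u_1)\le\tau\vol(C_i).
\]
The function $|y_i-\one_{C_i}|-|z_i-\one_{C_i}|$ equals $y_i-z_i$ on one list, $z_i-y_i$ on the other, and zero elsewhere. Hence $\vol(A_i\triangle C_i)\le\|z_i-\one_{C_i}\|_1+2\tau\vol(C_i)\le3\tau\vol(C_i)$.
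\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:round}}

\begin{proof}
\emph{The main loop.} We show by induction on $r$ that, after relabelling the clusters, $\one_{B_j}$ is $20\eps$-close to $S_j$ for all $j\le r$. There is nothing to prove for $r=0$. Assume the claim for some $r<k$, and let $J=\{r+1,\dots,k\}$.

By Lemma~\ref{lem:pack}, each $h_j$ is $60\eps$-close to $S_j$. Let $z\in W$ and $y=\sum_{j\le r}a_j\chi_j$ be unit vectors. Since $z$ is orthogonal to every $h_j$, Lemma~\ref{lem:gram} gives
\[
|\langle y,z\rangle|^2=\Bigl|\Bigl\langle\sum_{j\le r}a_j(\chi_j-h_j),z\Bigr\rangle\Bigr|^2\le120\eps .
\]
As $z\in\range P$, it follows that
\[
\|z-\Pi_Jz\|^2=\|z-\Pi z\|^2+\|\Pi_{\{1,\dots,r\}}z\|^2\le121\eps<1 .
\]
So $\Pi_J$ is injective on $W$, and $\dim W\le k-r$. The definition of $W$ gives $\dim W\ge k-r$. Thus $Q$ has rank $|J|$, and \eqref{eq:eps} applied to $Q$ and $\Pi_J$ gives $\|Q-\Pi_J\|\le11\sqrt\eps<1/200$.

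By Lemma~\ref{lem:seed}, we may relabel the clusters in $J$ so that $t$ is $\frac1{12}$-close to $S_{r+1}$ and $\avg_l(t)\le\frac14$ for $l>r+1$. Since $20\eps\le\frac1{12}$, Lemma~\ref{lem:pack} shows that $h'_j$ is $\frac14$-close to $S_j$ for all $j\le r+1$. The function $h=h'_{r+1}$ therefore satisfies
\begin{align*}
\avg_{r+1}(h)&\ge\tfrac34,\\
\avg_j(h)&\le1-\avg_j(h'_j)\le\tfrac14&&\text{for }j\le r,\\
\avg_l(h)&\le\avg_l(t)\le\tfrac14&&\text{for }l>r+1 .
\end{align*}
In other words, $|\Pi h-\chi_{r+1}|\le\frac14$ at every vertex. Lemma~\ref{lem:threshold} gives
\[
\vol(B_{r+1}\triangle S_{r+1})\le16\eps\|h\|^2\le16\eps\cdot\tfrac54n_{r+1}=20\eps\,n_{r+1},
\]
which completes the induction.

\emph{The sets $C_i$.} In the final packing, each $h_i$ is $60\eps$-close to $S_i$. So $\avg_i(h_i)\ge1-60\eps$, and $\avg_j(h_i)\le1-\avg_j(h_j)\le60\eps$ for $j\ne i$. Thus Lemma~\ref{lem:threshold} applies with $\delta=60\eps$.

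Let $H$ be the operator that sends $a\in\mathbb C^k$ to $\sum_ia_ih_i/\sqrt{n_i}$. By Lemma~\ref{lem:gram}, $\|H\|\le1+\sqrt{120\eps}$, and hence $(1/2-60\eps)^{-2}\|H\|^2\le4.1$. Write $\eta_i=\vol(C_i\triangle S_i)/n_i$. Lemma~\ref{lem:threshold} says that $\eta_i\le(1/2-60\eps)^{-2}\|(P-\Pi)He_i\|^2$. Using $\|(P-\Pi)H\|_F\le\|P-\Pi\|_F\|H\|$ and \eqref{eq:U}, we obtain
\begin{equation}\label{eq:C}
\max_i\eta_i\le4.1\,\eps,\qquad\sum_i\eta_i\le8.2\,U .
\end{equation}
In particular, $|\vol(C_i)/n_i-1|\le10^{-6}$.

\emph{The assignment.} By \eqref{eq:C}, $\vol(C_i\triangle S_i)\le5\eps\vol(C_i)$. So for $\tau\ge5\eps$, no vertex of weight above $\tau\vol(C_i)$ lies in $C_i\triangle S_i$, and $z_i=\chi_i$ is feasible for \eqref{eq:lp}. This is the only point at which it matters whether $\cS$ covers $V$.

Without a parameter, the algorithm therefore chooses $\tau\le5\eps$, and in this case we set $\bar\eps=\eps$. In both cases \eqref{eq:lp} is feasible and $\tau\le5\bar\eps$. Lemma~\ref{lem:assign} gives
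\[
\vol(A_i\triangle S_i)\le15\bar\eps\vol(C_i)+4.1\eps\,n_i\le20\bar\eps\,n_i .
\]
In particular, every $A_i$ is nonempty. When a parameter is given, $z_i=\chi_i$ is feasible for the program that is solved, so its optimum is at most $\sum_i\eta_in_i/\vol(C_i)$. Lemma~\ref{lem:assign} and \eqref{eq:C} then give
\[
\sum_i\frac{\vol(A_i\triangle S_i)}{n_i}\le\Bigl(1+\frac{1+10^{-6}}{1-10^{-6}}\Bigr)\sum_i\eta_i\le20\,U .
\]

\emph{Running time.} Each round uses linear algebra and $O(N)$ linear programs of polynomial size, and only the sets $B_j$ pass from one round to the next. To find the least feasible $\tau$, note that the third constraint of \eqref{eq:lp} weakens as $\tau$ grows, and changes only at the values $d(u)/\vol(C_i)$. For each $\tau_0$ equal to $0$ or to one of these values, impose the third constraint as it stands at $\tau_0$, and minimise $\tau\ge\tau_0$ subject to the other two. The least feasible $\tau$ is the smallest optimum among these at most $Nk+1$ linear programs.
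\end{proof}

\subsubsection{Proof of Corollaries~\ref{cor:graph}, \ref{cor:subspace} and \ref{cor:expansion}}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
The first part follows from Theorem~\ref{thm:round}, since $\eps\le\beta_\infty$ and $U\le\beta_1$. For the second, \eqref{eq:theta} gives $\lambda_k\le\theta_k\le2\rho(k)<\lambda_{k+1}$. Corollary~\ref{cor:levels} then gives $\beta_\infty\le2\rho(k)/\lambda_{k+1}\le10^{-7}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subspace}]
If $\mathrm{OPT}>10^{-7}$, any output has $\|P-\Pi_\cA\|^2\le1\le10^7\,\mathrm{OPT}$. Otherwise, let $\cS$ be optimal. By Theorem~\ref{thm:round}, the functions $\one_{A_i}$ form a packing in which each is $20\eps$-close to $S_i$. By Lemma~\ref{lem:gram}, every unit vector in $\range\Pi_\cS$ is within $\sqrt{40\eps}$ of $\range\Pi_\cA$. Hence $\|\Pi_\cS-\Pi_\cA\|\le\sqrt{40\eps}$, and $\|P-\Pi_\cA\|^2\le(1+\sqrt{40})^2\eps\le54\,\mathrm{OPT}$.
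\end{proof}

The next proof combines Theorem~\ref{thm:round} with two standard ideas: improving a cluster by a minimum cut \cite{al}, and uncrossing isolating cuts \cite{djpsy}.

\begin{proof}[Proof of Corollary~\ref{cor:expansion}]
Write $\rho=\rho^-(k)$ and $\lambda=\lambda_{k+1}$, and let $\cS$ be a subpartition achieving $\rho$. As in the proof of Corollary~\ref{cor:graph}, $\eps\le2\rho/\lambda\le10^{-7}$. The subpartition version of Theorem~\ref{thm:round} gives disjoint sets $A_i$ with $\vol(A_i\triangle S_i)\le40\rho n_i/\lambda$.

With one minimum cut computation for each $i$, find an inclusion-minimal minimiser $Z_i$ of
\[
\psi_i(Z)=w(Z,V\setminus Z)+\frac{\lambda}{40}\vol(Z\triangle A_i).
\]
Then $\psi_i(Z_i)\le\psi_i(S_i)\le2\rho n_i$. This gives $w(Z_i,V\setminus Z_i)\le2\rho n_i$ and $\vol(Z_i\triangle S_i)\le120\rho n_i/\lambda\le n_i/3$. So $Z_i$ is nonempty and $\Phi(Z_i)\le3\rho$.

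For disjointness, let $i\ne j$, and remove $Z_i\cap Z_j$ from both sets. The sum of the two cut values does not increase, by posimodularity of the cut function. Removing a vertex $u$ from $Z_i$ changes $\vol(Z_i\triangle A_i)$ by $d(u)$ if $u\in A_i$, and by $-d(u)$ otherwise. Since $u$ lies in at most one of $A_i$ and $A_j$, the sum of the two volume terms does not increase either. Thus
\[
\psi_i(Z_i\setminus Z_j)+\psi_j(Z_j\setminus Z_i)\le\psi_i(Z_i)+\psi_j(Z_j).
\]
So $Z_i\setminus Z_j$ also minimises $\psi_i$, and minimality gives $Z_i\cap Z_j=\emptyset$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
(1) Take three vertices $a,b,c$ of weights $1-\eta,\eta,1$. Let $\cS=\{\{a,b\},\{c\}\}$, $\cS'=\{\{a\},\{b,c\}\}$ and $P=\Pi_\cS$. Then $\eps(\cS)=0$, and $\eps(\cS')\le2\eta$ by Lemma~\ref{lem:gram}. Every partition differs from at least one of $\cS$ and $\cS'$. Under any matching of its parts to the clusters of that one, some symmetric difference has volume at least $\eta$. All clusters have volume at most $2$, so the relative error is at least $\eta/2$.

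(2) Let $m=k-1$. Take vertices $u_1,\dots,u_m$ of weight $1$ and $v_1,\dots,v_m$ of weight $\eta$. Let $S_j=\{u_j\}$ for $j\le m$, and $S_k=\{v_1,\dots,v_m\}$. Let $P$ project onto the span of $\chi_k$ and the orthonormal functions $\varphi_j=\one_{\{u_j,v_j\}}/\sqrt{1+\eta}$, $j\le m$. This span has dimension $k$. For $z=\sum_{j\le k}a_j\chi_j$, the function $z+\sum_{j\le m}a_j\one_{v_j}$ lies in $\range P$ and is at squared distance at most $\eta\|z\|^2$ from $z$. Hence $\eps(\cS)\le\eta$.

The $k$-means cost of a partition $\cA$ is $\|(I-\Pi_\cA)P\|_F^2=k-\tr(P\Pi_\cA)$. The partition into the $m$ pairs $\{u_j,v_j\}$ has cost $k-m=1$, and splitting one pair does not increase the cost. So a $(1+\alpha)$-approximate solution $\cA$ has cost at most $1+\alpha$.

Suppose that a part of $\cA$ contains $s\ge1$ of the vertices $v_j$. For each of these $s$ indices, $\varphi_j$ equals $(1+\eta)^{-1/2}$ at one of the $s$ vertices and $0$ at the others, whereas $\Pi_\cA\varphi_j$ is constant on them. Thus $\|(I-\Pi_\cA)\varphi_j\|^2\ge\frac{\eta}{1+\eta}(1-\frac1s)$. Since the $\varphi_j$ are orthonormal and lie in $\range P$, summing over these indices gives $1+\alpha\ge(s-1)\eta/2$. The part therefore contains a fraction $s/m\le\bigl(1+2(1+\alpha)/\eta\bigr)/(k-1)$ of the volume of $S_k$.
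\end{proof}

\end{document}
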